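\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ty}{\tilde y}
\newcommand{\tq}{\tilde q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{The Worst-case Risk of Interpolating Linear Classifiers\\ under Adversarial Label Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much harm adversarial label noise can do to the maximum margin classifier in a two-class mixture. For Gaussian classes with means $\pm\mu$, an arbitrary common covariance and any fixed noise rate in $(0,1/2)$, we give a necessary and sufficient condition for the risk to approach the noise rate against every adversary. We also find the exponent of the worst-case excess, including its leading constant. These results build on a finite-sample bound for sub-Gaussian classes that holds even if the adversary sees the sample. In the setting of Chatterji and Long, this bound multiplies their exponent by the sample size $n$. It needs no upper limit on the signal, and it lowers the required dimension from order $n^2\log n$ to order $m\log(en/m)$, where $m$ bounds the number of corrupted labels.
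\end{abstract}

\section{Introduction}

A linear classifier can fit every label of a noisy sample and still predict well. The standard example is the maximum margin classifier for $(x_1,y_1),\dots,(x_n,y_n)\in\R^p\times\{-1,1\}$,
\begin{equation}\label{e:mm}
w=\operatorname*{argmin}\{\|u\| : y_i(u\cdot x_i)\ge1\text{ for all }i\in[n]\},
\end{equation}
whose direction is the one found by gradient descent on the logistic loss \cite{SHNGS}. Chatterji and Long \cite{CL} studied it for nearly isotropic sub-Gaussian classes with means $\pm\mu$, when an adversary corrupts a small constant fraction $\eta$ of the label distribution. They proved that, with probability $1-\delta$, its risk is at most
\begin{equation}\label{e:CL}
\eta+\exp(-c\|\mu\|^4/p),
\end{equation}
provided that $p\ge C\max\{n\|\mu\|^2,n^2\log(n/\delta)\}$, $\|\mu\|^2\ge C\log(n/\delta)$ and $n\ge C\log(1/\delta)$. They asked for weaker conditions, for lower bounds, and for a characterization of when the risk approaches its optimum.

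Most of the sharper results obtained since then concern clean labels or random flips. This leaves a basic question about the original model. What does an adversary gain by choosing where the errors go?

In this paper we answer that question for every covariance matrix. Let the classes be $\mathsf N(\pm\mu,\Sigma)$, let $\Sigma_\perp$ be the covariance orthogonal to $\mu$, and fix $\eta\in(0,1/2)$. We show that the risk tends to $\eta$ against every adversary of rate $\eta$ \emph{if and only if}
\begin{equation}\label{e:iff}
\|\Sigma\|=o(\|\mu\|^2),\qquad
\|\Sigma_\perp\|_F^2=o(n\|\mu\|^4),\qquad
n\|\Sigma_\perp\|=o(\tr\Sigma_\perp).
\end{equation}
In that case the worst-case risk is $\eta+\exp(-(1+o(1))/(2V^*))$ for an explicit $V^*$. Random flips can be harmless when \eqref{e:iff} fails. The precise statement is Theorem~\ref{t:exact}.

Our finite-sample result, Theorem~\ref{t:main}, holds for all admissible sets of corrupted labels at once. It implies \eqref{e:CL} with an extra factor $n$ in the exponent. It also shows that the dimension should be compared with the number of \emph{wrong} labels, so that interpolation can be benign when $p$ is far smaller than $n$.

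For the upper bounds, we compare the dual solution with an explicit vector that takes one value on clean examples and another on noisy ones. The comparison needs the Gram matrix to be well behaved only on sparse vectors and on the constant vector. It therefore applies when that matrix is singular and few examples are support vectors. For necessity, we resample the feature that the adversary uses. If both the old and the new classifier are accurate, then the dual solution hardly moves. This forces the old classifier to differ from the new one along that feature, which is compatible with accuracy only if the feature has small variance.

\subsection{Related Work}

For clean labels, Cao, Gu and Belkin \cite{CGB} proved an error bound with exponent of order $n\|\mu\|^4/(n\mu^\top\Sigma\mu+\|\Sigma\|_F^2+n\|\Sigma\|^2)$. They assume, among other things, that $\tr\Sigma\ge C\max\{n^{3/2}\|\Sigma\|,n\|\Sigma\|_F\}$. Theorem~\ref{t:main} takes this form when no label is flipped. Wang and Thrampoulidis \cite{WT} obtained related bounds for Gaussians, and treated random flips for isotropic data with $p\ge Cn\|\mu\|^2$. Both papers show that \eqref{e:mm} coincides with the least-norm interpolant.

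The closest results are the following three. Hashimoto, Volgushev and Zwiernik \cite{HVZ} allow random flips, strong signals and heavy tails. They found the three-term exponent that appears in Corollary~\ref{c:iso}, along with lower bounds in a special case. For isotropic data, their conditions require $p$ to be at least of order $n^2$. Karhadkar, George, Murray, Mont\'ufar and Needell \cite{KGMMN} need only $p\ge Cn$. They obtain upper and lower bounds with exponent of order $p/m$, for a strong signal, a small fraction of flips, and isotropic Gaussian noise orthogonal to the signal. Tsigler, Chamon, Frei and Bartlett \cite{TCFB} treat spiked covariances under random flips, for ridge regression and the least-norm interpolant. None of these three results covers $p\ll n$ or determines the worst case over feature-dependent noise. Section~\ref{s:related} describes other connections.

\section{Definitions, Notation and Assumptions}\label{s:defs}

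Fix constants $\kappa\in(0,1]$ and $\eta_0\in(0,1/2)$. A clean example is generated as follows.
\begin{enumerate}
\item The clean label $\ty$ is uniform on $\{-1,1\}$.
\item Independently, $q\in\R^p$ has independent coordinates with $\E e^{tq_j}\le e^{t^2/2}$ for all $t\in\R$.
\item For a fixed $\mu\ne0$ and a fixed $p\times p$ matrix $A$, we set $x=\ty\mu+Aq$.
\end{enumerate}
Let $\Sigma=AA^\top$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Let $\Pi$ be the orthogonal projection onto $\mu^\perp$, and let $\Sigma_\perp=\Pi\Sigma\Pi$. With $\|\cdot\|$ and $\|\cdot\|_F$ the operator and Frobenius norms of a matrix, put
\[
M=\|\mu\|^2,\qquad \tau=\frac{\|\mu\|_\Sigma}{M},\qquad
\lambda=\|\Sigma_\perp\|,\qquad F=\|\Sigma_\perp\|_F,\qquad T=\E\|\Pi Aq\|^2 .
\]
We assume that $T\ge\kappa\tr\Sigma_\perp>0$. If the $q_j$ have variance at least $\kappa$, this holds for every $\Sigma$ with $\Sigma_\perp\neq0$.

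A \emph{noise rule} is a measurable function $\pi(x,\ty)\in[0,1]$. It sets $y=-\ty$ with probability $\pi(x,\ty)$ and $y=\ty$ otherwise, independently for each example. Its \emph{rate} is $\E\pi$. By the coupling lemma in \cite{CL}, each noisy distribution allowed there comes from a rule of rate at most $\eta$. Constant rules are called \emph{random flips}. An \emph{adaptive} adversary chooses the training labels after seeing the whole clean sample. In either case, $m$ denotes the number of flipped training labels and $b=1-2m/n$.

We define $w$ by \eqref{e:mm}, with $w=0$ if the sample is not separable. On a fresh example, let
\[
\err(w)=\Pr[\ty(w\cdot x)\le0],\qquad \risk(w)=\Pr[y(w\cdot x)\le0].
\]
For a rule of rate $\eta$, splitting according to whether the test label is flipped gives
\begin{equation}\label{e:risk}
\eta+\E\big[(1-2\pi)\,1_{\{\ty(w\cdot x)\le0\}}\big]\le\risk(w)\le\eta+\err(w).
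\end{equation}

Our finite-sample bound has a free integer parameter $k\in[n]$. Write $L=\log(en/k)$, and note that $kL$ increases with $k$ and is at most $n$. For a large constant $C$, the assumptions are:
\begin{enumerate}[label=(A.\arabic*)]
\item the number of flips obeys $m\le\min\{k,\eta_0n\}$,
\item the effective dimension obeys $T/\lambda\ge CkL$,
\item the signal obeys $M\ge C\|\Sigma\|L$,
\item $T+mM\ge C\|\Sigma\|kL$.
\end{enumerate}
Up to the value of $C$, (A.4) follows from (A.2) if $\|\Sigma\|=O(\lambda)$, and from (A.3) if $k=O(m)$.

\begin{example}[Gaussian model]\label{x:gauss}
Take $q\sim\mathsf N(0,I)$ and $A=\Sigma^{1/2}$. The classes are $\mathsf N(\pm\mu,\Sigma)$ and $T=\tr\Sigma_\perp$.
\end{example}

\begin{example}[The model of \cite{CL}]\label{x:CL}
Here $x=\ty\mu+Uq'$ with $U$ orthogonal. The coordinates of $q'$ are independent and centered with sub-Gaussian norm at most $1$, and $\E\|q'\|^2\ge\kappa'p$. For a suitable absolute constant $c_0$, take $q=q'/c_0$ and $A=c_0U$. Then $\Sigma=c_0^2I$, and $\kappa'p/2\le T\le c_0^2p$ once $p\ge2c_0^2/\kappa'$. This model includes the Gaussian and Boolean rare-weak models.
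\end{example}

\section{Main Results and Their Consequences}

\begin{theorem}\label{t:main}
There is a $c>0$, depending only on $\kappa$ and $\eta_0$, such that the following holds for all $C$ large enough in terms of $\kappa$ and $\eta_0$. Fix $k\in[n]$. With probability at least $1-e^{-k}$ over the clean sample, every labeling that satisfies (A.1)--(A.4) is linearly separable, and its maximum margin classifier has
\[
\err(w)\le\exp(-c/V_{k,m}),\qquad
V_{k,m}=\frac{\|\mu\|_\Sigma^2+F^2/n+\lambda^2L}{\|\mu\|^4}+\frac{m(F^2+\lambda^2kL)}{T^2}.
\]
Moreover, $w\cdot\mu>0$ and
\begin{equation}\label{e:angle}
\frac{\|w\|^2}{(w\cdot\mu)^2}=\big(1+O(C^{-1/4})\big)\,
\frac{T}{nb^2}\Big(\frac1M+\frac nT\Big)\Big(\frac1M+\frac{(1-b^2)n}{T}\Big).
\end{equation}
\end{theorem}

We first specialize to the setting of \eqref{e:CL}.

\begin{corollary}\label{c:iso}
In Example~\ref{x:CL}, take any noise rule of rate at most $\eta\le\eta_0$. Let $\delta\in(0,1)$ and $\bar m=\min\{n,\lceil2\eta n+2\log(2/\delta)\rceil\}$. There are $c,C>0$, depending only on $\kappa'$ and $\eta_0$, such that if
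\[
n\ge C\log(2/\delta),\qquad p\ge C\bar m\log(en/\bar m),\qquad \|\mu\|^2\ge C\log(e+n/p),
\]
then with probability at least $1-\delta$ the sample is separable and
\[
\risk(w)\le\eta+\exp\Big(-c\min\Big\{\|\mu\|^2,\ \frac{n\|\mu\|^4}{p},\ \frac p{\bar m}\Big\}\Big).
\]
\end{corollary}

The assumptions of \cite{CL} imply those of the corollary, and under them the minimum equals $n\|\mu\|^4/p$. The corollary also applies when $p\ll n$. For instance, let $\delta$ be constant, $\eta=n^{-1/2}$, $p\asymp n^{3/4}$ and $\|\mu\|^2=n^{1/4}$. Then the classifier fits about $\sqrt n$ wrong labels and has risk at most $\eta+\exp(-cn^{1/4})$.

For Gaussians with $\Sigma=I$, the error is a function of the left side of \eqref{e:angle}, so that formula also gives a matching lower bound in terms of $m$. When $p=o(n)$ and $\eta n\to\infty$, the conditions on $p$ and $\mu$ are needed, up to constants, even for separability (Appendix~\ref{a:sep}).

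Our second theorem identifies the worst case for a general covariance. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\eta\in(0,1/2)$, put
\[
\iota=2\varphi(\Phi^{-1}(\eta))<1,\qquad
\rho=\frac1{1-2\eta}\Big(\frac1M+\frac nT\Big),\qquad
\nu=\frac{\Sigma^{1/2}\mu}{M},\qquad J=\Sigma^{1/2}\Pi\Sigma^{1/2},
\]
and define
\[
V(h)=\|\nu+\rho Jh\|^2+\Big(\frac1{M^2}+4\eta(1-\eta)\rho^2\Big)\frac{F^2}{n},
\qquad V^*=\max_{\|h\|\le\iota}V(h).
\]

\begin{theorem}\label{t:exact}
In the Gaussian model, fix $\eta\in(0,1/2)$ and $0<\eta_1<\min\{\eta,1/2-\eta\}$. Let $n\to\infty$, with $p$, $\mu$ and $\Sigma$ depending arbitrarily on $n$. All noise rules below have rate $\eta$.
\begin{enumerate}[label=(\alph*)]
\item The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\risk(w)\to\eta$ in probability for every sequence of noise rules;
\item the same holds for every sequence of rules with $|\pi-\eta|\le\eta_1$ everywhere;
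\item $V^*\to0$;
\item the three conditions in \eqref{e:iff} hold.
\end{enumerate}
\item If $V^*\to0$, then every sequence of noise rules satisfies
\[
\risk(w)\le\eta+\exp\Big(-\frac{1+o_P(1)}{2V^*}\Big),
\]
and some sequence satisfies this with equality.
\item If $V^*\to0$, an adaptive adversary can at most halve the exponent: the maximum of $\err(w)$ over all labelings with $\lfloor\eta n\rfloor$ flips is at most $\exp(-(1+o_P(1))/(4V^*))$.
\end{enumerate}
\end{theorem}

We will see in \eqref{e:order} that $V^*\asymp V_{n,m}$ for $m=\lfloor\eta n\rfloor$. Also, \eqref{e:iff} implies (A.2)--(A.4) for this $m$ and $k=n$. So at a fixed noise rate, Theorem~\ref{t:main} covers the entire benign regime, and its exponent has the right order for every mean and covariance.

The set of benign problems really does depend on the type of noise.

\begin{corollary}\label{c:sep}
In Theorem~\ref{t:exact}, let $p=n^3$, $\|\mu\|^2=n^{3/2}$ and $\Sigma=I+n^{3/2}vv^\top$ for a unit vector $v\perp\mu$. Under random flips, $\risk(w)\to\eta$ in probability. However small the constant $\eta_1$ is, this fails for some sequence of rules of rate $\eta$ with $|\pi-\eta|\le\eta_1$.
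\end{corollary}

\section{Proof of Theorem~\ref{t:main}}\label{s:main}

In this section, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\kappa$ and $\eta_0$. If $w\cdot\mu>0$, the Chernoff bound gives
\begin{equation}\label{e:tail}
\err(w)\le\exp\big(-(w\cdot\mu)^2/(2\|w\|_\Sigma^2)\big).
\end{equation}
Our task is therefore to bound $\|w\|_\Sigma/(w\cdot\mu)$.

Let $s_i=y_i\ty_i$ and $\cN=\{i:s_i=-1\}$, so that $s=\one-2\one_\cN$. Decompose
\[
z_i:=\ty_ix_i=(1+g_i)\mu+\xi_i,\qquad \xi_i\perp\mu .
\]
Let $\Xi$ be the matrix with columns $\xi_i$, and let $E=\Xi^\top\Xi-TI$. Put $\omega=\sqrt{kL}$ and $R=F+\lambda\omega$.

Let $\|\cdot\|_*$ be the norm on $\R^n$ whose unit ball is the convex hull of $\pm\one/\sqrt n$ and the unit vectors with at most $k$ nonzero entries. It satisfies
\begin{equation}\label{e:block}
\|u\|\le\|u\|_*\le\|u\|+\|u\|_1/\sqrt k .
\end{equation}
For the second inequality, sort the entries by decreasing magnitude and cut them into blocks of size $k$. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block.

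The only probabilistic ingredient is the next lemma, proved in Appendix~\ref{a:conc}. It does not involve the noisy labels.

\begin{lemma}\label{l:conc}
With probability at least $1-e^{-k}$, for all $u,v\in\R^n$,
\[
|g\cdot u|\lesssim\tau\omega\|u\|_*,\qquad
|u^\top Ev|\lesssim\omega R\|u\|_*\|v\|_*,\qquad
\|\Xi u\|_\Sigma\lesssim R\|u\|_* .
\]
\end{lemma}

We use the convex hull description of \eqref{e:mm} (see \cite{BB}). Define
\[
W(u)=\sum_iu_iz_i=\big((\one+g)\cdot u\big)\mu+\Xi u,\qquad
\cD=\{u: s_iu_i\ge0\text{ for all }i,\ s\cdot u=1\}.
\]
Then $W(\cD)$ is the convex hull of the points $y_ix_i$. Let $\bar w=W(\beta)$, with $\beta\in\cD$, be its point of least norm, and let $\bar S=\bar w\cdot\mu$. We have
\begin{equation}\label{e:opt}
\bar w\cdot W(u)\ge\|\bar w\|^2\quad\text{for all }u\in\cD .
\end{equation}
If $\bar w\ne0$, the sample is separable and $w=\bar w/\|\bar w\|^2$.

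We compare $\beta$ with the solution that we would get if $g$ and $E$ vanished. Define
\[
\frac1H=\frac1M+\frac{(1-b^2)n}{T},\quad S=bH,\quad \gamma^2=\frac Tn+b^2H,\quad
\beta^*=\frac{\gamma^2s-S\one}{T},\quad w^*=\frac SM\mu+\Xi\beta^* .
\]
Substituting, with $s\cdot\one=bn$, gives
\begin{equation}\label{e:id}
s\cdot\beta^*=1,\qquad M\,\one\cdot\beta^*=S,\qquad S^2/M+T\|\beta^*\|^2=\gamma^2 .
\end{equation}
Since $(1-b^2)H<T/n$, we have $\gamma^2-S=T/n-b(1-b)H\in(0,T/n]$. Hence $\beta^*\in\cD$. Under (A.1), $b\ge1-2\eta_0$ and $2m\le(1-b^2)n\le4m$, so
\begin{equation}\label{e:H}
\frac1M+\frac{2m}T\le\frac1H\le\frac1M+\frac{4m}T,\qquad
S\asymp H\lesssim\gamma^2,\qquad m\gamma^2\le T .
\end{equation}
Writing $T\beta^*=(\gamma^2-S)\one-2\gamma^2\one_\cN$, we also get
\begin{equation}\label{e:B}
\|\beta^*\|_*\le3B,\qquad\text{where}\quad B:=\frac1{\sqrt n}+\frac{H\sqrt m}{T}\lesssim\frac\gamma{\sqrt T}.
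\end{equation}

\begin{lemma}\label{l:approx}
There is an $\epsilon_0>0$, depending only on $\kappa$ and $\eta_0$, with the following property. Suppose that the event of Lemma~\ref{l:conc} occurs, that (A.1) holds, and that for some $0<\epsilon\le\epsilon_0$,
\begin{equation}\label{e:eps}
\lambda\omega^2\le\epsilon^2T,\qquad \lambda L\le\epsilon^2\gamma^2,\qquad
\tau^2\big(L+\omega^2\gamma^2/T\big)\le\epsilon^2 .
\end{equation}
Then the sample is separable, and
\begin{gather}
\|\bar w-w^*\|\lesssim\sqrt\epsilon\,\gamma,\qquad
\big|\|\bar w\|-\gamma\big|\lesssim\sqrt\epsilon\,\gamma,\qquad
|\bar S-S|\lesssim\sqrt\epsilon\,S,\label{e:coarse}\\
\|\bar w\|_\Sigma\lesssim H\tau+RB+\lambda\sqrt L.\label{e:fine}
\end{gather}
\end{lemma}

The theorem follows quickly from these two lemmas.

\begin{proof}[Proof of Theorem~\ref{t:main}]
We check \eqref{e:eps} with $\epsilon=O(C^{-1/2})$. The first condition is (A.2). For the second, \eqref{e:H} gives $\lambda L/H\le\lambda L/M+4\lambda kL/T\le5/C$, and $H\lesssim\gamma^2$. For the third, use $\tau^2\le\|\Sigma\|/M$, $\omega^2\le n$ and $\gamma^2/T\le1/n+M/(T+mM)$ to get
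\[
\tau^2\Big(L+\frac{\omega^2\gamma^2}T\Big)\le\frac{2\|\Sigma\|L}{M}+\frac{\|\Sigma\|kL}{T+mM}\le\frac3C .
\]
Now \eqref{e:coarse} gives $\bar S\ge S/2>0$ and $\|w\|^2/(w\cdot\mu)^2=(1+O(\sqrt\epsilon))\gamma^2/S^2$, which is \eqref{e:angle}. By \eqref{e:fine} and \eqref{e:H},
\[
\frac{\|w\|_\Sigma}{w\cdot\mu}\lesssim
\tau+R\Big(\frac1{\sqrt n\,M}+\frac{\sqrt m}T\Big)+\lambda\sqrt L\Big(\frac1M+\frac mT\Big)
\lesssim\sqrt{V_{k,m}},
\]
where the last step uses $\omega^2\le n$ and $m\le k$. Apply \eqref{e:tail}.
\end{proof}

\subsection{Proof of Lemma~\ref{l:approx}}

Let $\Delta=\beta-\beta^*$ and $d=\|\bar w-w^*\|$. Then $s\cdot\Delta=0$, $\|\Delta\|_1\le2$ and $\|\Xi\Delta\|\le d$.

\paragraph{Preliminary estimates.}
Since $F^2\le\lambda\tr\Sigma_\perp\le\lambda T/\kappa$, \eqref{e:eps} gives $R\lesssim\sqrt{\lambda T}$ and $\omega R\lesssim\epsilon T$. Thus
\begin{equation}\label{e:rip}
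\big|\|\Xi u\|^2-T\|u\|^2\big|\lesssim\epsilon T\|u\|_*^2\quad\text{for all }u.
\end{equation}
With \eqref{e:block}, this yields $T\|\Delta\|^2\le d^2+O(\epsilon T)(\|\Delta\|^2+1/k)$. For small $\epsilon$ it follows that
\begin{equation}\label{e:Delta}
\omega\|\Delta\|_*\lesssim\omega d/\sqrt T+\sqrt L .
\end{equation}
By \eqref{e:eps} and Lemma~\ref{l:conc}, we then have
\begin{equation}\label{e:gDelta}
\sqrt\lambda\,\omega\|\Delta\|_*\lesssim\epsilon(d+\gamma),\qquad
|g\cdot\Delta|\lesssim\epsilon(d/\gamma+1).
\end{equation}
Call a vector $v$ \emph{flat} if $\|v\|_*\lesssim\gamma/\sqrt T$. For flat $v$, Lemma~\ref{l:conc} and the estimates above give
\begin{equation}\label{e:flat}
\|\Xi v\|\lesssim\gamma,\qquad |g\cdot v|\lesssim\epsilon,\qquad
|v^\top E\beta^*|\lesssim\epsilon\gamma^2,\qquad
|v^\top E\Delta|\lesssim\epsilon\gamma(d+\gamma).
\end{equation}
By \eqref{e:B}, $\beta^*$ is flat. In particular, \eqref{e:id} implies $\|w^*\|^2=(1+O(\epsilon))\gamma^2$.

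\paragraph{The component along $\mu$.}
We claim that
\begin{equation}\label{e:signal}
|\bar S-S|\lesssim H(d/\gamma+\epsilon).
\end{equation}

\noindent\textbf{Case 1 ($mM\le T$):} Here $M\le5H$. The vector $v=\gamma^2\one_\cN/T$ is flat by \eqref{e:H}, and
\[
\gamma^2\,\one_\cN\cdot\Delta=\Xi v\cdot\Xi\Delta-v^\top E\Delta=O(\gamma d+\epsilon\gamma^2).
\]
Since $s\cdot\Delta=0$, we have $\one\cdot\Delta=2\one_\cN\cdot\Delta=O(d/\gamma+\epsilon)$. The claim follows from \eqref{e:gDelta}, \eqref{e:flat} and the identity $\bar S-S=M(\one\cdot\Delta+g\cdot\beta^*+g\cdot\Delta)$.

\smallskip
\noindent\textbf{Case 2 ($mM>T$):} Here $\gamma^2\le T/m\le5H\lesssim\gamma^2$. Hence both
\[
v_+=\frac{\one-\one_\cN}{n-m}\qquad\text{and}\qquad v_-=-\frac{\one_\cN}{m}
\]
are flat. They lie in $\cD$, and they satisfy $\one\cdot v_\pm=\pm1$ and $Tv_\pm\cdot\beta^*=\gamma^2\mp S$. By \eqref{e:opt} and \eqref{e:flat},
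\begin{align*}
\|\bar w\|^2\le\bar w\cdot W(v_\pm)
&=\bar S(\pm1+g\cdot v_\pm)+Tv_\pm\cdot\beta^*+v_\pm^\top E\beta^*+\Xi v_\pm\cdot\Xi\Delta\\
&=\gamma^2\pm(\bar S-S)+O(\epsilon|\bar S|+\epsilon\gamma^2+\gamma d).
\end{align*}
On the other hand, $\|\bar w\|^2\ge\|w^*\|^2-2d\|w^*\|\ge\gamma^2-O(\epsilon\gamma^2+\gamma d)$. Using both signs, we get $|\bar S-S|\lesssim\epsilon|\bar S|+\epsilon\gamma^2+\gamma d$. Since $|\bar S|\le|\bar S-S|+\gamma^2$, $\epsilon$ is small and $\gamma^2\le5H$, the claim follows.

\paragraph{The Euclidean distance.}
We have $\bar w-w^*=W(\Delta)+(g\cdot\beta^*)\mu$, and $\bar w\cdot W(\Delta)\le0$ by \eqref{e:opt}. Also $(S\one+T\beta^*)\cdot\Delta=\gamma^2s\cdot\Delta=0$, so $w^*\cdot W(\Delta)=S\,g\cdot\Delta+\beta^{*\top}E\Delta$. Therefore
\begin{equation}\label{e:basic}
d^2\le(\bar S-S)\,g\cdot\beta^*-S\,g\cdot\Delta-\beta^{*\top}E\Delta .
\end{equation}
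By \eqref{e:gDelta}, \eqref{e:flat}, \eqref{e:signal} and $H\lesssim\gamma^2$, the right side is $O(\epsilon\gamma(d+\gamma))$. So $d\lesssim\sqrt\epsilon\,\gamma$. Together with \eqref{e:signal} and the estimate of $\|w^*\|$, this proves \eqref{e:coarse}. In particular $\bar w\ne0$, and the sample is separable.

\paragraph{The $\Sigma$-norm.}
Return to \eqref{e:basic}, now knowing that $|\bar S-S|\lesssim H$. Lemma~\ref{l:conc} and \eqref{e:B} give
\[
d^2\lesssim H\tau\omega B+\sigma\omega\|\Delta\|_*,\qquad\text{where }\sigma=H\tau+RB .
\]
Multiply by $\lambda$, and use $\lambda\omega\le R$, \eqref{e:Delta} and $\lambda\omega^2\le T$. This yields $\lambda d^2\lesssim\sigma^2+\sigma(\sqrt\lambda\,d+\lambda\sqrt L)$, so $\sqrt\lambda\,d\lesssim\sigma+\lambda\sqrt L$. Finally, since $\Xi\Delta\perp\mu$,
\[
\|\bar w\|_\Sigma\le|\bar S|\tau+\|\Xi\beta^*\|_\Sigma+\sqrt\lambda\,\|\Xi\Delta\|\lesssim\sigma+\lambda\sqrt L .
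\]
This is \eqref{e:fine}. \qed

\subsection{Proof of Corollary~\ref{c:iso}}

Let $\ell=\log(2/\delta)$. By Bernstein's inequality, $m\le\eta n+\sqrt{2\eta n\ell}+\ell$ with probability at least $1-\delta/2$. On this event $m\le\bar m$, and $m\le(\eta_0/2+1/4)n$ because $n\ge C\ell$. We apply Theorem~\ref{t:main} with $\eta_0/2+1/4$ in place of $\eta_0$.

Choose a constant $C_1$ such that $p\ge C_1kL$ implies (A.2) and (A.4). Let $k$ be the largest integer in $[n]$ with $p\ge C_1kL$. For $C\ge C_1$ we have $k\ge\bar m\ge\ell$. If $k=n$, then $L=1$. Otherwise, maximality gives $p<2C_1kL=2eC_1nLe^{-L}\le2eC_1ne^{-L/2}$. In both cases $L=O(\log(e+n/p))$, so (A.3) holds for large $C$. Since $L=O(M)$ and $kL=O(p)$, we get $V_{k,m}=O(1/M+p/(nM^2)+\bar m/p)$. Now use \eqref{e:risk}. \qed

\section{Proof of Theorem~\ref{t:exact}}\label{s:exact}

In this section, constants may depend on $\eta$ and $\eta_1$. For Gaussian classes, $\err(w)=\Phi(-w\cdot\mu/\|w\|_\Sigma)$ whenever $\|w\|_\Sigma>0$. Put $\tq_i=\ty_iq_i\sim\mathsf N(0,I)$, so that $\Sigma^{1/2}\xi_i=J\tq_i$.

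The matrix $J$ has the same eigenvalues as $\Sigma_\perp$. Averaging $V$ over $\pm\iota$ times a top eigenvector of $J$ shows that $V^*\ge V(0)+\iota^2\rho^2\lambda^2$. By the triangle inequality,
\begin{equation}\label{e:lip}
\big|\sqrt{V(h)}-\sqrt{V(h')}\big|\le\rho\|J(h-h')\|.
\end{equation}
Therefore
\begin{equation}\label{e:order}
V^*\asymp\tau^2+\Big(\frac1M+\frac nT\Big)^2\Big(\lambda^2+\frac{F^2}n\Big).
\end{equation}
Since $\Sigma=J+M\nu\nu^\top$, we have $\|\Sigma\|/M\asymp\tau^2+\lambda/M$. Also $nF^2/T^2\le n\lambda/T$. So (iii) and (iv) are equivalent.

The rest of the proof uses two lemmas. The first describes the classifier when
\begin{equation}\label{e:regime}
\tau\to0\qquad\text{and}\qquad n\lambda/T\to0 .
\end{equation}

\begin{lemma}\label{l:expand}
Assume \eqref{e:regime}, and let $r_i=1/M+\rho(s_i-1+2\eta)$. With probability tending to one, uniformly over labelings with $|m/n-\eta|\le n^{-1/3}$, we have $w\cdot\mu>0$ and
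\begin{equation}\label{e:expand}
\Big\|\theta-\nu-\frac1n\sum_ir_iJ\tq_i\Big\|=o(\sqrt{V^*}),\qquad\text{where }\theta=\frac{\Sigma^{1/2}w}{w\cdot\mu}.
\end{equation}
For any sequence of noise rules of rate $\eta$, the vector $h=\E[s_1\tq_1]$ has $\|h\|\le\iota$. Moreover, for any deterministic sequence of unit vectors $f$,
\begin{equation}\label{e:lln}
\|\theta\|^2=V(h)+o_P(V^*),\qquad f\cdot\theta=f\cdot(\nu+\rho Jh)+o_P(\sqrt{V^*}).
\end{equation}
\end{lemma}

The second lemma shows that nothing is lost by assuming \eqref{e:regime}.

\begin{lemma}\label{l:nec}
If (ii) holds, then $\|\Sigma\|/M\to0$ and $n\lambda/T\to0$.
\end{lemma}

\begin{proof}[Proof of part (a)]
If $V^*\to0$, then \eqref{e:regime} holds, and \eqref{e:lln} shows that $\err(w)\to0$ in probability. By \eqref{e:risk} this gives (i), which implies (ii).

Assume (ii). By Lemma~\ref{l:nec}, \eqref{e:regime} holds and $\rho\lambda\to0$. For random flips we have $h=0$, and \eqref{e:risk} forces $\err(w)\to0$, so $\|\theta\|\to0$ in probability. By \eqref{e:lln}, $V(0)=o(1)+o(V^*)$. By \eqref{e:lip}, $V^*\le2V(0)+2\rho^2\lambda^2$. Hence $V^*\to0$.
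\end{proof}

\begin{proof}[Proof of part (b)]
The upper bound follows from \eqref{e:risk}, \eqref{e:tail} and \eqref{e:lln}.

For the lower bound, note that $V$ is convex and depends only on the projection of $h$ onto the range of $\Sigma$. So $V^*=V(\iota f)$ for a unit vector $f$ in that range. The range contains $\nu$ and has an orthonormal basis of eigenvectors of $J$. Giving each coordinate of $f$ in this basis the sign of the corresponding coordinate of $\nu$ does not decrease $V(\iota f)$. We may thus assume that $f\cdot\nu\ge0$.

Fix $\delta\in(0,1)$. Choose a bounded interval $I_\delta$ of standard normal measure $\eta$ such that $\iota':=-2\int_{I_\delta}t\varphi(t)\,dt\ge(1-\delta)\iota$. For each $n$ we choose a rule as follows.

\smallskip
\noindent\textbf{Case 1 ($\rho\|Jf\|\le\delta\sqrt{V^*}$):} Use random flips. Then $h=0$, and $V(h)\ge(1-\delta)^2V^*$ by \eqref{e:lip}. By \eqref{e:risk}, $\risk(w)-\eta\ge(1-2\eta)\err(w)$.

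\smallskip
\noindent\textbf{Case 2 ($\rho\|Jf\|>\delta\sqrt{V^*}$):} Flip the label exactly when $f\cdot\tq\in I_\delta$. This is a noise rule, because $f\cdot\tq$ is determined by $\ty x-\mu=\Sigma^{1/2}\tq$. It has $h=\iota'f$. By \eqref{e:lip} and $\iota\rho\lambda\le\sqrt{V^*}$, we again have $V(h)\ge(1-\delta)^2V^*$. Furthermore,
\[
f\cdot(\nu+\rho Jh)\ge\iota'\rho f^\top Jf\ge\iota'\rho\|Jf\|^2/\lambda\ge\iota'\iota\delta^2\sqrt{V^*}.
\]
By \eqref{e:lln}, $f\cdot\theta/\|\theta\|$ exceeds a positive constant with probability tending to one. On a test example, this number is the correlation between the standard normal variables $f\cdot\tq$ and $\theta\cdot\tq/\|\theta\|$. The clean label is missed exactly when the second variable is at most $-1/\|\theta\|$, which tends to $-\infty$. Given such a miss, the probability that $f\cdot\tq$ lies in the bounded set $I_\delta$ therefore tends to zero. So \eqref{e:risk} gives $\risk(w)-\eta\ge(1-o_P(1))\err(w)$.

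\smallskip
Since $\log\Phi(-t)\sim-t^2/2$ as $t\to\infty$, in both cases
\[
\risk(w)-\eta\ge\exp\Big(-\frac{1+o_P(1)}{2(1-\delta)^2V^*}\Big).
\]
Letting $\delta$ tend to zero slowly enough with $n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of part (c)]
We use Slepian's inequality \cite[Corollary 3.12]{LT}. It says that if centered Gaussian vectors $X,Y$ satisfy $\E X_i^2=\E Y_i^2$ and $\E X_iX_j\ge\E Y_iY_j$ for all $i,j$, then $\Pr[\exists i:X_i>t_i]\le\Pr[\exists i:Y_i>t_i]$ for all thresholds $t_i$. It extends to continuous processes on compact sets by passing to a countable dense subset.

Let $r$ range over the labelings with $\lfloor\eta n\rfloor$ flips, and let $f$ range over unit vectors. With fresh independent standard Gaussians $Z_0\in\R$, $Z\in\R^p$ and $Z'\in\R^n$, put
\[
X_{r,f}=\sum_ir_i\,\tq_i\cdot Jf+\|r\|\|Jf\|Z_0,\qquad
Y_{r,f}=\|r\|\,Z\cdot Jf+\|Jf\|\,Z'\cdot r .
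\]
The covariance of $X$ minus that of $Y$ is $(\|r\|\|r'\|-r\cdot r')(\|Jf\|\|Jf'\|-Jf\cdot Jf')$. This is nonnegative, and it vanishes on the diagonal. Restricting to the event $Z_0\ge0$, we get for every $t$ that
\[
\Pr\Big[\max_r\Big\|\nu+\frac1n\sum_ir_iJ\tq_i\Big\|>t\Big]\le2\,\Pr\Big[\max_{r,f}\big(f\cdot\nu+Y_{r,f}/n\big)>t\Big].
\]
Write $V^*=V_1+V_2$, where $\sqrt{V_1}=\max_{\|h\|\le\iota}\|\nu+\rho Jh\|=\max_f(f\cdot\nu+\iota\rho\|Jf\|)$. The sum of the $\lfloor\eta n\rfloor$ smallest entries of $Z'$ is $-n(\iota/2+o_P(1))$, so $\max_rZ'\cdot r/n=\rho(\iota+o_P(1))$. Also $\|JZ\|\le F+O_P(\lambda)$ and $\|r\|^2F^2/n^2=(1+o(1))V_2$. The maximum on the right is therefore at most
\[
\sqrt{V_1}+\sqrt{V_2}+o_P(\sqrt{V^*})\le(1+o_P(1))\sqrt{2V^*}.
\]
Now apply \eqref{e:expand} and \eqref{e:tail}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sep}]
Here $\tau^2=n^{-3/2}$, $\lambda\asymp n^{3/2}$, $T\asymp F^2\asymp n^3$ and $\rho\asymp n^{-3/2}$. So \eqref{e:regime} holds, $V(0)\asymp1/n$ and $V^*\asymp1$. The first claim follows from \eqref{e:lln}, and the second from part (a).
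\end{proof}

\subsection{Proof of Lemma~\ref{l:expand}}

Apply Lemma~\ref{l:approx} with $k=n$, $\kappa=1$ and a fixed $\eta_0\in(\eta,1/2)$. Then $L=1$, $\omega^2=n$ and $\|\cdot\|_*=\|\cdot\|$. Since $T/n\le\gamma^2\le T/m$, the conditions \eqref{e:eps} hold with $\epsilon^2=O(\tau^2+n\lambda/T)=o(1)$. By \eqref{e:coarse} and \eqref{e:rip}, $\bar S/S\to1$ and $\|\beta-\beta^*\|=o(n^{-1/2})$. The definitions give $1/S\asymp\rho$ and
\[
\frac{n\beta^*}{S}=\frac{\one}M+\frac1b\Big(\frac1M+\frac nT\Big)(s-b\one).
\]
As $b\to1-2\eta$, it follows that $\|\beta/\bar S-r/n\|=o(\rho/\sqrt n)$. Now $\theta=\nu+\Sigma^{1/2}\Xi\beta/\bar S$. By Lemma~\ref{l:conc}, the left side of \eqref{e:expand} is $o(\rho(F/\sqrt n+\lambda))=o(\sqrt{V^*})$.

Next consider a noise rule. It has $|m/n-\eta|\le n^{-1/3}$ with probability tending to one. For a unit vector $f$, we have $f\cdot h=-2\E[(f\cdot\tq_1)1_{\{s_1=-1\}}]$. Among events of probability $\eta$, this is largest for the lower tail of $f\cdot\tq_1$, where it equals $\iota$. So $\|h\|\le\iota$.

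The vectors $U_i=r_iJ\tq_i-\rho Jh$ are i.i.d.\ and centered; let $\bar U$ be their average. Since $|r_i|\le3\rho$, their covariance is at most $9\rho^2J^2$. So $\E(f\cdot\bar U)^2\lesssim\rho^2\lambda^2/n\lesssim V^*/n$ for each fixed unit vector $f$. This proves the second part of \eqref{e:lln}. It also shows that the cross term in $\|\nu+\rho Jh+\bar U\|^2$ is $o_P(V^*)$.

It remains to estimate $\|\bar U\|^2$. Its off-diagonal part $n^{-2}\sum_{i\ne j}U_i\cdot U_j$ has second moment $O(\rho^4\lambda^2F^2/n^2)$. Its diagonal part has variance $O(\rho^4F^4/n^3)$. Both bounds are $O((V^*)^2/n)$. Since $\|J\tq_1\|^2$ has mean $F^2$ and variance at most $2\lambda^2F^2$, the Cauchy--Schwarz inequality shows that the diagonal part has mean
\[
\frac{\E[r_1^2\|J\tq_1\|^2]-\rho^2\|Jh\|^2}{n}=\E[r_1^2]\frac{F^2}{n}+O\Big(\frac{\rho^2\lambda F}{n}\Big).
\]
The last term is $O(V^*/\sqrt n)$, and $\E r_1^2=1/M^2+4\eta(1-\eta)\rho^2$. With \eqref{e:expand}, this proves the first part of \eqref{e:lln}. \qed

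\subsection{Proof of Lemma~\ref{l:nec}}

In this proof, inequalities between random quantities hold with probability tending to one.

\paragraph{Two coupled samples.}
Fix a sequence of unit vectors $v$ with $\|v\|_\Sigma>0$, and put $u=\Sigma v/\|v\|_\Sigma$. Write
\[
\zeta_i:=z_i-\mu=t_iu+\zeta_i^0,\qquad t_i=\frac{v\cdot\zeta_i}{\|v\|_\Sigma}.
\]
Then $t_i$ is standard normal and independent of $\zeta_i^0$, and $v\cdot\zeta_i^0=0$. Flip label $i$ with probability $\eta-\eta_1\sign(t_i)$, and let $w$ be the resulting classifier.

Now draw fresh standard normals $t_i'$, and set $z_i'=\mu+t_i'u+\zeta_i^0$. Let $w'$ be the maximum margin classifier for the signed examples $s_iz_i'$, with the same signs $s_i$. This second sample has the law produced by random flips. Put $a=w\cdot\mu$ and $a'=w'\cdot\mu$. By (ii) and \eqref{e:risk}, both classifiers have vanishing error. So both samples are separable, $a,a'>0$, and
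\begin{equation}\label{e:accurate}
\|w\|_\Sigma=o_P(a),\qquad \|w'\|_\Sigma=o_P(a').
\end{equation}
The optimality conditions for \eqref{e:mm} give $w=\sum_i\alpha_iz_i$, with $s_i\alpha_i\ge0$ and $\|w\|^2=\|\alpha\|_1$. Define $\alpha'$ in the same way. Each is a function of its own sample, and is taken to be zero if that sample is not separable.

\paragraph{Two bounds that hold for every spectrum.}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. For a large absolute integer $K_0$, let $K=K_0n$ and $\Lambda=\sum_j\min\{\lambda_j,\lambda_K\}$. Then $K\lambda_K\le\Lambda\le2\sum_{j\ge2}\lambda_j\le2T$. Let $Q$ be the orthogonal projection onto $\{\mu,u\}^\perp$. We claim that, for all $\psi\in\R^p$ and $\chi\in\R^n$,
\begin{equation}\label{e:spec}
\sum_i(\zeta_i\cdot\psi)^2\lesssim n\|\psi\|_\Sigma^2+\Lambda\|\psi\|^2,\qquad
\Big\|\sum_i\chi_iQ\zeta_i\Big\|^2\ge\frac\Lambda4\|\chi\|^2 .
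\end{equation}
Let $G_j$ be independent standard Gaussian vectors in $\R^n$. For fixed weights $0\le d_j\le\lambda_K$ with sum at most $\Lambda$, inequality \eqref{e:gram} in Appendix~\ref{a:conc} gives
\[
\Big\|\sum_jd_j(G_jG_j^\top-I)\Big\|\le O\big(\sqrt{n\lambda_K\Lambda}+n\lambda_K\big)\le\Lambda/4 .
\]
For the first claim, split $\psi$ between the top $K$ eigenvectors of $\Sigma$ and the others. The first part is handled by the fact that an $n\times K$ standard Gaussian matrix has norm $O(\sqrt n)$. The second is handled by the display, with $d_j=\lambda_{K+j}$. For the second claim, interlacing shows that the $j$th eigenvalue of $Q\Sigma Q$ is at least $d_j=\min\{\lambda_{j+2},\lambda_K\}$. These weights sum to $\Lambda-2\lambda_K\ge\Lambda/2$, and the Gram matrix of the $Q\zeta_i$ dominates a copy of $\sum_jd_jG_jG_j^\top$. This proves \eqref{e:spec}. The same bounds hold for the second sample.

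\paragraph{The dual weights are spread out.}
Each flipped example has $-\zeta_i\cdot w\ge1+a$, and $m\ge\eta n/2$. By \eqref{e:spec} and \eqref{e:accurate},
\[
n(1+a)^2\lesssim\Lambda\|w\|^2 .
\]
In particular $\Lambda>0$ for large $n$. Rescaling the data changes neither the hypothesis nor the conclusion of the lemma, so we assume that $\Lambda=n$. The second bound in \eqref{e:spec} gives $n\|\alpha\|^2/4\le\|w\|^2=\|\alpha\|_1\le\sqrt n\|\alpha\|$. Combining these facts,
\begin{equation}\label{e:spread}
\|\alpha\|\le4/\sqrt n,\qquad \|\alpha\|_1=\|w\|^2\asymp1,\qquad a\lesssim1,\qquad \|w\|_\Sigma=o_P(1).
\end{equation}
By the Cauchy--Schwarz inequality, we also have
\begin{equation}\label{e:a}
a=\sum_i\alpha_i(M+\mu\cdot\zeta_i)\lesssim M+\|\mu\|_\Sigma .
\end{equation}
The same statements hold for $\alpha'$, $w'$ and $a'$.

\paragraph{The dual weights hardly move.}
Since $s_iz_i'\cdot w'\ge1$ and $|u\cdot w'|\le\|w'\|_\Sigma$,
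\[
w\cdot w'=\sum_i\alpha_i\,z_i'\cdot w'+(u\cdot w')\,\alpha\cdot(t-t')\ge\|w\|^2-o_P(1).
\]
In the same way $w\cdot w'\ge\|w'\|^2-o_P(1)$. Adding these gives $\|w-w'\|=o_P(1)$. Since $Qz_i=Qz_i'=Q\zeta_i$, the second bound in \eqref{e:spec} yields $\|\alpha-\alpha'\|=o_P(n^{-1/2})$.

\paragraph{The classifiers differ along $v$.}
The choice of the rule gives $\E[t_i1_{\{s_i=1\}}]=\E[-t_i1_{\{s_i=-1\}}]=\eta_1\sqrt{2/\pi}$. Hence $\E[s_it_i\mid s_i]\ge\eta_1\sqrt{2/\pi}$. Also $\E[t_i^2\mid s_i]\le1/\eta$. Given $(s,t',\zeta^0)$, the vector $\alpha'$ is fixed, and the $t_i$ are independent with these conditional moments. By Chebyshev's inequality and \eqref{e:spread},
\[
t\cdot\alpha=t\cdot\alpha'+o_P(1)\ge\eta_1\sqrt{2/\pi}\,\|\alpha'\|_1-o_P(1)\gtrsim1 .
\]
Since $t'$ is independent of $\alpha$, we have $t'\cdot\alpha'=t'\cdot\alpha+o_P(1)=o_P(1)$. Also $\one\cdot(\alpha-\alpha')=o_P(1)$. The identity
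\[
v\cdot(w-w')=(v\cdot\mu)\,\one\cdot(\alpha-\alpha')+\|v\|_\Sigma\,(t\cdot\alpha-t'\cdot\alpha')
\]
now shows that
\begin{equation}\label{e:forced}
\|v\|_\Sigma\lesssim|v\cdot w|+|v\cdot w'|+o_P(1)\,|v\cdot\mu| .
\end{equation}

First let $v$ be a top eigenvector of $\Sigma$, so that $\sqrt{\lambda_1}|v\cdot w|\le\|w\|_\Sigma$. Multiply \eqref{e:forced} by $\sqrt{\lambda_1}$, and use \eqref{e:accurate} and \eqref{e:a}. This gives $\lambda_1=o(M+\sqrt{\lambda_1M})$. Hence $\lambda_1/M\to0$, and so $\tau\to0$.

Next let $v$ be a top eigenvector of $\Sigma_\perp$. Then $v\cdot\mu=0$, $\|v\|_\Sigma^2=\lambda$, and
\[
\sqrt\lambda\,|v\cdot w|\le\|\Pi w\|_\Sigma\le\|w\|_\Sigma+a\tau=o_P(1).
\]
The same holds for $w'$. So \eqref{e:forced} gives $\lambda\to0$. Since $n=\Lambda\le2T$, we conclude that $n\lambda/T\to0$. \qed

\section{Additional Related Work}\label{s:related}

Exact error formulas for the maximum margin classifier are known when $p/n$ tends to a constant and the label model is specified \cite{MRSY,DKT,KA}. Theorem~\ref{t:exact} instead optimizes over the label noise, and it allows any scaling of the spectrum. Shamir \cite{Sh} showed that, when a block of fixed dimension is padded with nearly orthogonal features, the classifier asymptotically minimizes a weighted squared hinge loss on that block. He noted that this loss need not be a good surrogate in the worst case, which is close in spirit to Lemma~\ref{l:nec}. Convex surrogates are also known to fail under Massart noise in other settings \cite{DGT}. Minsker, Ndaoud and Shen \cite{MNS} studied the robustness of interpolation to corruption of the training covariance. The analysis of \cite{CL} has been extended to neural networks \cite{FCB} and to heavier tails \cite{OK}.

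Several of our tools are borrowed. Lemma~\ref{l:conc} is the usual net proof of restricted isometry \cite{BDDW}, and \eqref{e:block} is a standard block decomposition (see \cite{PV}). The clean and noisy constraints are used separately to control the component along $\mu$ in \cite{KGMMN}. Splitting the spectrum into a head and a tail follows \cite{BLLT}. The resampling step is a relative of the leave-one-feature-out method \cite{EBBLY}, and the comparison in part (c) is the classical one of Chevet and Gordon (see \cite{LT}).

\section{Discussion}

At a fixed noise rate, and under \eqref{e:regime}, a noise rule affects the leading behavior of the classifier through a single vector: the correlation $h$ between the flips and the noise in the features. The cost of choosing $h$ adversarially is governed by $\lambda^2$, and the cost of the sampling noise is governed by $F^2/n$. When $F^2\gg n\lambda^2$, as for isotropic data with $p\gg n$, we have $V^*\sim V(0)$, and random flips are already the worst case. A single direction of high variance can change this.

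Theorem~\ref{t:exact} is asymptotic, and it concerns Gaussian classes at a fixed noise rate. When the rate tends to zero, Theorem~\ref{t:main} still applies, but we have shown that it is sharp only for isotropic Gaussians. We also do not know the best constant in part (c).

\appendix

\section{Concentration Inequalities}\label{a:conc}

We use the Hanson--Wright inequality in the following form \cite{RV}.

\begin{theorem}\label{t:hw}
There is an absolute constant $c_1$ such that the following holds. If $q$ has independent coordinates with $\E e^{tq_j}\le e^{t^2/2}$ for all $t$, then for every matrix $D$ and every $t>0$,
\[
\Pr\big[|q^\top Dq-\E q^\top Dq|>c_1(\|D\|_F\sqrt t+\|D\|t)\big]\le2e^{-t}.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{l:conc}]
Condition on the clean labels and fix a unit vector $u\in\R^n$. The vector $\bar q=\sum_iu_i\ty_iq_i$ has independent coordinates. They have the same variances as those of $q$, which are at most $1$, and they obey the same moment generating function bound. The matrix $D=A^\top\Pi A$ has the same eigenvalues as $\Sigma_\perp$, and
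\[
g\cdot u=\mu^\top A\bar q/M,\qquad u^\top Eu=\bar q^\top D\bar q-\E\bar q^\top D\bar q,\qquad
\|\Xi u\|_\Sigma^2=\bar q^\top D^2\bar q .
\]
Note that $\E\bar q^\top D^2\bar q\le F^2$ and $\|D^2\|_F\le\lambda F$. Apply the Chernoff bound and Theorem~\ref{t:hw} with $t=12\omega^2$. Outside an event of probability $6e^{-12\omega^2}$,
\begin{equation}\label{e:fixed}
|g\cdot u|\lesssim\tau\omega,\qquad |u^\top Eu|\lesssim\omega R,\qquad \|\Xi u\|_\Sigma\lesssim R .
\end{equation}

For each pair of $k$-element subsets of $[n]$, consider the span of $\one$ and the coordinate vectors indexed by the two subsets. Its unit sphere has a $1/4$-net of size at most $9^{2k+1}$. Together, these nets have at most $(en/k)^{2k}9^{2k+1}\le e^{9\omega^2}$ points. So \eqref{e:fixed} holds at all of them with probability at least $1-6e^{-3\omega^2}\ge1-e^{-k}$.

The norm of a linear map, or of a symmetric bilinear form, is at most twice the maximum of the map, or of the associated quadratic form, over a $1/4$-net \cite[Section 4.4]{Ve}. Any two of the vectors that generate the unit ball of $\|\cdot\|_*$ lie in one of our subspaces. So the three claimed inequalities hold for these generators. They extend to all $u,v$ by convexity and homogeneity.
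\end{proof}

The bound on $E$ with $k=n$, applied to Gaussian vectors $\xi_i$ whose covariance has eigenvalues $d_j$, reads as follows. For independent $G_j\sim\mathsf N(0,I_n)$, with probability at least $1-e^{-n}$ and with an absolute implied constant,
\begin{equation}\label{e:gram}
\Big\|\sum_jd_j(G_jG_j^\top-I)\Big\|\lesssim\Big(n\sum_jd_j^2\Big)^{1/2}+n\max_jd_j .
\end{equation}

\section{Separability}\label{a:sep}

\begin{lemma}
Consider the Gaussian model with $\Sigma=I$ and random flips of rate $\eta\le1/2$. Suppose that $\eta n\to\infty$, $p\to\infty$ and $p=o(n)$. If the sample is separable with probability bounded away from zero, then
\[
\|\mu\|^2\ge(2-o(1))\log(n/p)\qquad\text{and}\qquad p\ge(2-o(1))\,\eta n\log(1/\eta).
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit separator and $a=v\cdot\mu\le\|\mu\|$. Averaging the constraints of the flipped examples gives
\[
a\le\Big\|\frac1m\sum_{i\in\cN}(z_i-\mu)\Big\|=(1+o_P(1))\sqrt{p/(\eta n)} .
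\]
With probability tending to one, at least $n/3$ examples are unflipped. They are independent draws from the clean distribution. By the realizable VC bound \cite{BEHW}, with probability tending to one every homogeneous halfspace consistent with them has error $O((p/n)\log(n/p))$. Since $\err(v)=\Phi(-a)$, this forces $a\ge\sqrt{(2-o(1))\log(n/p)}$, which gives the first claim. It also shows that $t=p/(\eta n)$ tends to infinity and satisfies $t\ge(2-o(1))(\log(1/\eta)-\log t)$. The second claim follows.
\end{proof}

\end{document}
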